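\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\Jstar}{\boldsymbol{J}_{\lambda}^{\ast}}
\newcommand{\Vstar}{\boldsymbol{V}_{\mathrm{target}}^{\ast}}
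\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Location--Scale Calibration\\ for Generalized Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tamano and Tomo proved that an affine correction of a generalized posterior converges in total variation to the normal law with sandwich covariance, uniformly over a compact interval of learning rates.
We derive their theorem by integrating one pointwise inequality between the unnormalized posterior density and a normal density.
The inequality follows from a single Taylor expansion, and its integral is explicit.
No separate concentration lemma, localization argument, or convergence theorem for integrals is needed.
The proof covers the full statement, including sample-size-dependent priors and arbitrary admissible centers.
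It also dispenses with the score central limit theorem and replaces the exponential tail condition by a polynomial one of the best possible order.
\end{abstract}
\noindent
\textit{Keywords: Bernstein--von Mises; Generalized Bayes; Laplace approximation; Learning rate; Sandwich variance; Total variation.}

\section{Introduction}

A generalized posterior weights a prior by an exponentiated loss, and a learning rate $\eta$ sets how heavily the loss counts \citep{bissiri2016}.
Its large-sample covariance is determined by $\eta$ and the curvature of the loss, whereas the loss minimizer has a sampling covariance of sandwich form.
\citet{shaby2014} removed this mismatch by a linear map of the posterior draws.
\citet{tamano2025} developed a location--scale version for penalized losses and sample-size-dependent priors.
Their main result, Theorem~3.3, states that the corrected posterior converges in total variation to the sandwich normal law, uniformly in $\eta$.

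Such a result is a form of the Bernstein--von Mises theorem, whose proofs usually have several stages.
\citet{tamano2025} bound the normalizing constant from below, deduce concentration, combine a local limit with an envelope through a localization lemma, and then move the center.
Related arguments divide the parameter space into three regions \citep[Section~1.4]{ghosh2003}, condition on growing balls \citep{kleijn2012}, or use generalized dominated convergence \citep[Theorem~4]{miller2021}.
For convex losses, \citet{brunel2026} avoids smoothness conditions, and \citet[Theorem~1]{tanaka2026} obtains uniformity in the learning rate.
Two other lines of work are closest to ours, and we borrow an idea from each.
Enclosing a log density between two nearly equal quadratics is a classical device of Laplace's method, applied to posteriors by \citet{walker1969} and \citet{chen1985} and developed for finite samples by \citet{spokoiny2012}.
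Bounding total variation through unnormalized densities is the starting point of \citet[Proposition~3.6]{helin2022}, who go on to assume bounded third derivatives and Gaussian tails.

In this paper, we combine these two ideas into a one-page proof of the calibration theorem.
First, we bound the difference between the unnormalized posterior and the normal density by one inequality valid on all of $\RR^p$, and integrate it to obtain a finite-sample bound.
Second, we observe that the hypotheses of this bound hold for all learning rates on one event of probability tending to one, which proves the theorem.
Third, we record that several of the original assumptions are never used and that the remaining tail condition has the optimal order.
The proof relies only on calculus and invokes none of the results cited above.

\section{Problem setup}
\label{sec:setting}

We begin with the posterior, in the notation of \citet{tamano2025}.
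The data are $\cD_n$, the parameter space $\Theta\subset\RR^p$ is open, and $p\ge1$ is fixed.
The learning rate ranges over $\cE=[\eta_L,\eta_U]\subset(0,\infty)$.
Given a normalized empirical loss $\bar M_n:\Theta\to(-\infty,\infty]$, a penalty $\rho$, a log prior factor $r_n$, and deterministic sequences $0<s_n\to\infty$ and $0\le\lambda_n\to\lambda$, put
\begin{equation*}
    G_n=\bar M_n+\lambda_n\rho,\quad
    \ell_n^\eta=-\eta s_nG_n+r_n,\quad
    \Pi_n^\eta(\mathrm{d}\bth)=Z_n(\eta)^{-1}\exp\{\ell_n^\eta(\bth)\}\dd\bth,
\end{equation*}
where $Z_n(\eta)$ normalizes the density over $\Theta$.
The target is a fixed point $\bth^\lambda\in\Theta$, and $B_\delta$ is the open ball of radius $\delta$ around it.

Norms are Euclidean for vectors and spectral for matrices, matrix square roots are symmetric, and $\|P-Q\|_{\TV}=\sup_B|P(B)-Q(B)|$.
Stochastic limits refer to the law of the data as $n\to\infty$.
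As in the original paper, we take all functions and suprema to be measurable, and a quantity need only be defined with probability tending to one.

Three conditions are needed, of which the first controls the Hessian near the target.

\begin{assumption}[Local curvature]
\label{ass:curvature}
On an open neighborhood $\cN\subset\Theta$ of $\bth^\lambda$, the penalty $\rho$ is $C^2$, and so is $\bar M_n$ with probability tending to one.
Uniformly on compact subsets of $\cN$, the Hessian $\nabla^2\bar M_n$ converges in probability to a nonrandom continuous symmetric matrix function $\bJ$.
The matrix $\Jstar=\bJ(\bth^\lambda)+\lambda\nabla^2\rho(\bth^\lambda)$ has smallest eigenvalue $\kappa>0$.
\end{assumption}

This is part of Assumption~2.1 of \citet{tamano2025}, where $\bJ$ is the derivative of a $C^1$ population score.
We omit their conditions on the score itself, including its central limit theorem, as well as the convexity of $\rho$ and the rate for $\lambda_n-\lambda$.

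The second condition controls the prior near the target and the posterior kernel away from it.

\begin{assumption}[Prior and tails]
\label{ass:tails}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
    \item With probability one, $Z_n(\eta)\in(0,\infty)$ for all $\eta\in\cE$.
    \item On a ball $B_{\delta_0}$ whose closure lies in $\cN$, the function $r_n$ is $L_n$-Lipschitz, where $L_n=o(\sqrt{s_n})$.
    \item For each $\delta>0$, we have $\sup_{\eta\in\cE}I_{n,\delta}(\eta)=o_p(s_n^{-p/2})$, where
    \begin{equation*}
        I_{n,\delta}(\eta)=\int_{\Theta\setminus B_\delta}\exp\{\ell_n^\eta(\bth)-\ell_n^\eta(\bth^\lambda)\}\dd\bth.
    \end{equation*}
\end{enumerate}
\end{assumption}

Their Assumption~2.2 contains (i) and (ii), and it implies (iii) because it requires the same supremum to be $O_p\{\exp(-a_\delta s_n)\}$ for some $a_\delta>0$.

The third condition specifies the point around which the draws are rescaled.

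\begin{assumption}[Admissible input center]
\label{ass:center}
The statistics $\check{\bth}_n$ and $\ba_n$ satisfy
\begin{equation*}
    \check{\bth}_n\to_p\bth^\lambda,\quad
    \nabla G_n(\check{\bth}_n)=o_p(s_n^{-1/2}),\quad
    \ba_n-\check{\bth}_n=o_p(s_n^{-1/2}).
\end{equation*}
\end{assumption}

This combines their Assumption~2.3 and Definition~2.4.
Hence all three conditions hold under the hypotheses of their main theorem.

It remains to define the calibration.
Let $\Vstar$ be any fixed positive definite matrix, let the output center $\tilde{\bth}_n$ be any statistic with values in $\RR^p$, and set
\begin{equation}
\label{eq:map}
    \bth_{\mathrm{calib}}^{(\eta)}
    =\tilde{\bth}_n+(\Vstar)^{1/2}(\eta\Jstar)^{1/2}(\bth-\ba_n),
    \quad \bth\sim\Pi_n^\eta.
\end{equation}
\citet{tamano2025} take $\tilde{\bth}_n$ admissible and $\Vstar=(\Jstar)^{-1}\boldsymbol{K}^\ast(\Jstar)^{-1}$, where $\boldsymbol{K}^\ast$ is the positive definite limiting covariance of the score.

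\section{Main results}
\label{sec:main}

This section states a bound for a single data set and then the calibration theorem that follows from it.
Both are proved in Section~\ref{supp:proofs}.

We standardize the parameter by
\begin{equation}
\label{eq:u}
    \bu=(\eta s_n\Jstar)^{1/2}(\bth-\ba_n),\quad
    \sigma=(\eta s_n\kappa)^{-1/2},
    \quad\text{so that}\quad
    \|\bth-\ba_n\|\le\sigma\|\bu\|.
\end{equation}
The posterior law of $\bu$ then satisfies the following deterministic inequality.

\begin{proposition}[Finite-sample normal approximation]
\label{prop:bound}
Fix $n$, the data, and $\eta>0$ with $0<Z_n(\eta)<\infty$, and let $0<\eps<1/2$.
Suppose that $G_n$ is $C^2$ and $r_n$ is $L_n$-Lipschitz on a ball $B_\delta\subset\Theta$, and that
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
    \item\label{c:hessian} $\|\nabla^2G_n-\Jstar\|\le\eps\kappa$ on $B_\delta$,
    \item\label{c:inside} $\|\ba_n-\bth^\lambda\|+\sigma/\sqrt{\eps}<\delta$,
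    \item\label{c:slope} $\sigma\{\eta s_n\|\nabla G_n(\ba_n)\|+L_n\}\le\eps$.
\end{enumerate}
Then, for $\bth\sim\Pi_n^\eta$,
\begin{equation}
\label{eq:bound}
    \|\Law(\bu\mid\cD_n)-N(\bzero,\bI_p)\|_{\TV}
    \le
    \frac{e^{\eps}}{(1-2\eps)^{p/2}}-1
    +\det(\eta s_n\Jstar)^{1/2}I_{n,\delta}(\eta).
\end{equation}
\end{proposition}

The hypotheses say that the curvature is nearly constant on the ball, that the center lies well inside it, and that the slope at the center is small on the posterior scale.
For fixed $\eps$ and a suitable fixed $\delta$, they hold throughout $\cE$ with probability tending to one.
This leads to our version of the calibration theorem.

\begin{theorem}[Location--scale calibration]
\label{thm:main}
If Assumptions~\ref{ass:curvature}--\ref{ass:center} hold, then
\begin{equation}
\label{eq:main}
    \sup_{\eta\in\cE}
    \Bigl\|
        \Law\{\sqrt{s_n}(\bth_{\mathrm{calib}}^{(\eta)}-\tilde{\bth}_n)\mid\cD_n\}
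        -N(\bzero,\Vstar)
    \Bigr\|_{\TV}
    \to_p0.
\end{equation}
\end{theorem}

By the comparisons in Section~\ref{sec:setting}, this contains Theorem~3.3 of \citet{tamano2025}.
Undoing the linear map in \eqref{eq:map} also recovers their Proposition~3.2, the normal approximation of the uncalibrated posterior.

\begin{remark}[Order of the tail condition]
The $o_p$ in Assumption~\ref{ass:tails}(iii) cannot be weakened to $O_p$.
Take $\Theta=\RR^p$, $\rho=r_n=0$, $\bth^\lambda=\check{\bth}_n=\ba_n=\bzero$, and $\bar M_n(\bth)=\min(\|\bth\|^2,\|\bth-\be\|^2)/2$ for a unit vector $\be$.
All other conditions hold, and $I_{n,\delta}(\eta)\le2\{2\pi/(\eta_Ls_n)\}^{p/2}$.
By symmetry, the half-space $\{\be^\top\bth>1/2\}$ has posterior probability $1/2$.
Its probability under $N\{\bzero,(\eta s_n)^{-1}\bI_p\}$ tends to zero, so \eqref{eq:main} fails.
\end{remark}

\section{Discussion}

The proof is short because one estimate serves three purposes.
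On the fixed ball $B_\delta$, the log posterior kernel differs from $-\|\bu\|^2/2$ by at most $\eps(1+\|\bu\|^2)$.
First, the exponential of this error has an explicit Gaussian expectation that tends to one as $\eps\downarrow0$.
This replaces the local limit, the separate envelope, and the localization lemma of \citet[Lemma~B.5]{tamano2025}.
Second, the same error term exceeds one outside the ball, so it already accounts for the Gaussian tail.
Third, the estimate at the single point $\bth^\lambda$ shows that the kernel there is at most $e^\eps$ times its value at $\ba_n$.
The tail assumption can therefore be applied with no rate for the score or for $\ba_n-\bth^\lambda$, and, since we normalize only at the end, their small-ball and concentration lemma (Lemma~B.2) is not needed.
Expanding at $\ba_n$ from the start also avoids the comparison of shifted normal laws (Lemma~B.4).

Among the general methods known to us, the dominated-convergence argument of \citet{miller2021} is the most economical alternative.
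His Theorem~4 does not apply as stated, because it concerns deterministic sequences with a fixed prior and a cubic remainder.
An adaptation would still need a Taylor bound and a tail estimate, followed by a limit theorem for integrals and a further step, such as passing to subsequences, to handle convergence in probability and the supremum over $\eta$.
Here one Gaussian integral replaces those steps.

Our argument concerns the posterior approximation only.
Frequentist coverage depends on the sampling law of the output center, for which the score central limit theorem is still used.
We have not treated the non-smooth extensions in the supplement of \citet{tamano2025}.
Nor is \eqref{eq:bound} designed to be sharp in the dimension; see \citet{katsevich2025} for high-dimensional bounds.

\clearpage
\appendix
\begin{center}
{\Large\bfseries Supplement to ``A Short Proof of Location--Scale Calibration for Generalized Posteriors''}
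\end{center}

\section{Proofs for Section~\ref{sec:main}}
\label{supp:proofs}

Throughout this section, $\bth$ and $\bu$ are related by \eqref{eq:u}, and we abbreviate $\ell_n^\eta$ to $\ell$.

\subsection{The finite-sample bound}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Let $\phi$ be the density of $N(\bzero,\bI_p)$, and put $g(\bu)=(2\pi)^{-p/2}\exp\{\ell(\bth)-\ell(\ba_n)\}$, with $g(\bu)=0$ if $\bth\notin\Theta$.
The posterior density of $\bu$ is $g/z$, where $z=\int g$.
Since $\int|g/z-g|=|1-z|\le\int|g-\phi|$, the left side of \eqref{eq:bound} is
\begin{equation}
\label{eq:normalize}
    \frac12\int|g/z-\phi|\le\int|g-\phi|.
\end{equation}

By \ref{c:inside}, $\ba_n\in B_\delta$.
For $\bth\in B_\delta$, Taylor's formula for $G_n$ at $\ba_n$, the Lipschitz bound for $r_n$, and \ref{c:hessian} and \ref{c:slope} give
\begin{equation}
\label{eq:taylor}
    \begin{split}
        \bigl|\ell(\bth)-\ell(\ba_n)+\tfrac12\|\bu\|^2\bigr|
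        &\le\{\eta s_n\|\nabla G_n(\ba_n)\|+L_n\}\|\bth-\ba_n\|
        +\tfrac12\eta s_n\eps\kappa\|\bth-\ba_n\|^2\\
        &\le\eps\|\bu\|+\tfrac12\eps\|\bu\|^2
        \le\eps(1+\|\bu\|^2).
    \end{split}
\end{equation}
Consequently, for every $\bu\in\RR^p$,
\begin{equation}
\label{eq:key}
    |g(\bu)-\phi(\bu)|
    \le\phi(\bu)\bigl\{e^{\eps(1+\|\bu\|^2)}-1\bigr\}
    +g(\bu)\mathbf{1}\{\bth\notin B_\delta\}.
\end{equation}
Indeed, for $\bth\in B_\delta$ this follows from \eqref{eq:taylor} and $|e^x-1|\le e^{|x|}-1$.
For $\bth\notin B_\delta$, condition \ref{c:inside} gives $\sigma\|\bu\|\ge\|\bth-\ba_n\|>\sigma/\sqrt{\eps}$, so the factor multiplying $\phi$ exceeds one and $|g-\phi|\le\phi+g$ suffices.

The first term on the right of \eqref{eq:key} integrates to $e^\eps(1-2\eps)^{-p/2}-1$.
Changing variables from $\bu$ to $\bth$ shows that the second integrates to
\begin{equation*}
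    (2\pi)^{-p/2}e^{\ell(\bth^\lambda)-\ell(\ba_n)}
    \cdot\det(\eta s_n\Jstar)^{1/2}I_{n,\delta}(\eta).
\end{equation*}
At $\bth=\bth^\lambda$, inequality \eqref{eq:taylor} gives $\ell(\bth^\lambda)-\ell(\ba_n)\le\eps-(\tfrac12-\eps)\|\bu\|^2<\tfrac12$.
The factor before the dot is therefore at most $\{e/(2\pi)\}^{1/2}<1$, and \eqref{eq:normalize} yields \eqref{eq:bound}.
\end{proof}

\subsection{Calibration}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:map}, $\sqrt{s_n}(\bth_{\mathrm{calib}}^{(\eta)}-\tilde{\bth}_n)=(\Vstar)^{1/2}\bu$.
An invertible linear map permutes the Borel sets, so the distance in \eqref{eq:main} equals the left side of \eqref{eq:bound}.

Fix $0<\eps<1/2$.
By continuity, choose $0<\delta\le\delta_0$ such that $\|\bJ+\lambda\nabla^2\rho-\Jstar\|\le\eps\kappa/2$ on $B_\delta$.
Assumption~\ref{ass:curvature} and $\lambda_n\to\lambda$ show that, with probability tending to one, $G_n$ is $C^2$ on $B_\delta$ and \ref{c:hessian} holds.
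By Assumption~\ref{ass:center}, both $\ba_n$ and $\check{\bth}_n$ lie in $B_\delta$ with probability tending to one, and the mean value inequality then gives
\begin{equation*}
    \|\nabla G_n(\ba_n)\|
    \le\|\nabla G_n(\check{\bth}_n)\|+(\|\Jstar\|+\eps\kappa)\|\ba_n-\check{\bth}_n\|
    =o_p(s_n^{-1/2}).
\end{equation*}
For every $\eta\in\cE$, the left sides of \ref{c:inside} and \ref{c:slope} are at most
\begin{equation*}
    \|\ba_n-\bth^\lambda\|+\frac{1}{\sqrt{\eps\eta_Ls_n\kappa}}
    \quad\text{and}\quad
    \sqrt{\frac{\eta_Us_n}{\kappa}}\,\|\nabla G_n(\ba_n)\|+\frac{L_n}{\sqrt{\eta_Ls_n\kappa}},
\end{equation*}
respectively.
Both quantities are $o_p(1)$ and do not involve $\eta$.
Hence, with probability tending to one, Proposition~\ref{prop:bound} applies to all $\eta\in\cE$ at once and bounds the supremum in \eqref{eq:main} by
\begin{equation*}
    \Bigl\{\frac{e^{\eps}}{(1-2\eps)^{p/2}}-1\Bigr\}
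    +\det(\eta_U\Jstar)^{1/2}s_n^{p/2}\sup_{\eta\in\cE}I_{n,\delta}(\eta).
\end{equation*}
The second term is $o_p(1)$ by Assumption~\ref{ass:tails}(iii), and the first can be made arbitrarily small by the choice of $\eps$.
\end{proof}

\end{document}
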